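# A short complexity proof for the Projective Method for linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Projective Method is an interior-point algorithm for linear matrix inequalities (LMI). Its complexity analysis, due to Gahinet and Nemirovski, hinges on showing that every update multiplies a determinant by at least a fixed factor. For the strict feasibility problem, this paper derives that growth from the inequality $e^t \geqslant 1+t$ and one polynomial identity. With the algorithm and its explicit step size unchanged, the guaranteed factor rises from $e/2$ to $3/2$, which improves the iteration bound for strictly feasible LMIs. With one elementary integral, we also recover the original bound for minimizing a nonzero linear objective when the LMI is nondegenerate and strictly feasible and the optimum is attained.

*Keywords:* Linear matrix inequalities; Projective Method; Iteration complexity

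## 1. Introduction

Linear matrix inequalities (LMI) are a standard modeling tool in control and optimization. They constrain a vector $x\in\mathbb{R}^n$ through a matrix

$$A(x) = \mathcal{A}x+\mathcal{B} = x_1\mathcal{A}_1+\cdots+x_n\mathcal{A}_n+\mathcal{B}$$

with symmetric coefficients. We consider two problems.

- *Strict feasibility*:
$$\text{Find } x \quad\text{such that } A(x)>0. \tag{1}$$
- *Linear objective minimization*:
$$\text{Minimize } c^{\mathrm T}x \quad\text{subject to } A(x)\geqslant 0. \tag{2}$$

Projective algorithms began with Karmarkar's method for linear programming [6]. Blair [2] and Padberg [11] gave other analyses of its step, and Anstreicher [1] and McDiarmid [7] determined the worst-case progress under exact line search. The method of de Ghellinck and Vial [5], which combines a projection with a line search to obtain geometric growth, is a close precursor of the one studied here. The Projective Method for LMIs is due to Nesterov and Nemirovski [9,10]. Gahinet and Nemirovski [4] gave it a direct analysis, whose main results are iteration bounds for (1) and (2) (Theorems 7 and 13 of [4]).

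The difficult part of these bounds is the growth of a determinant. In [4], its logarithm is expanded in a power series, the terms are bounded and summed, and the result is maximized. A monotonicity argument and a case distinction then give the factor $e/2$. The shortest alternative we know treats the update as a damped Newton step for a self-concordant barrier [9]; see [8] for a recent use of that technique on homogeneous conic systems. This route also gives $e/2$, for a smaller step size. It relies on a bound for the Taylor remainder of the barrier, which in turn requires a series or the integration of a differential inequality.

The present proof multiplies the updating matrix by a matrix of determinant one, chosen so that no eigenvalue of the product is below one. All eigenvalues except the two extreme ones can then be ignored. This has the following consequences.

- For (1), the proof uses no series, derivatives, barrier theory or optimization over the step size. Its only analytic tools are $e^t\geqslant 1+t$ and the arithmetic-geometric mean inequality.
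- The guaranteed factor becomes $3/2$, which is best possible for the explicit step size of [4]. For strictly feasible problems, the constant in the iteration bound drops from $1/(1-\log 2)\approx 3.26$ to $1/\log(3/2)\approx 2.47$ (Theorem 5).
- For (2), under the assumptions of [4] recalled in Section 4, the same factorization and one integral give the original bound (Theorem 9).

The algorithms, the identity (3) below, the comparison of a growing determinant with a bounded trace, and the test matrix in Theorem 9 all come from [4]. We reprove everything that we use. Quadratic lower bounds on the logarithm have been routine since [6], and the integral in Lemma 7 is a scalar form of the damped Newton computation of [9]. Increasing a determinant by means of a matrix $\geqslant I$ is also the mechanism of the rescaling methods of Peña and Soheili [12] and Chubanov [3]. These are different algorithms, which need an inner iteration to find such a matrix. Our contribution is the argument of Section 3.2, which we have not seen elsewhere.

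Section 2 records the algebra of one update. Sections 3 and 4 treat problems (1) and (2), respectively. Two side facts are checked in the appendices.

## 2. Notation and preliminaries

We use the following conventions.

- $\mathcal S$ is the space of real symmetric $m\times m$ matrices, with the usual positive semidefinite order.
- $\mathrm{Tr}$, $\mathrm{Det}$ and $\log$ are the trace, the determinant and the natural logarithm.
- Each $X>0$ defines the inner product $\langle Y,Z\rangle_{X^{-1}}=\mathrm{Tr}(X^{-1}YX^{-1}Z)$ on $\mathcal S$. A *projection of $X$* always means the orthogonal projection for this inner product. We omit the subscript when $X$ is the current iterate.

### 2.1. Residual of a projection

Let $P$ be the projection of $X>0$ onto a subspace of $\mathcal S$. Define the scaled residual

$$Q:=X^{-1/2}(X-P)X^{-1/2},$$

let $q_1\geqslant\cdots\geqslant q_m$ be its eigenvalues, and set

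$$r:=\max_i|q_i|,\qquad \rho:=\|X-P\|.$$

In the notation of [4], $Q=-\psi$ and $r=\rho_\infty$. Since $X-P$ is orthogonal to $P$,

$$\sum_i q_i=\langle X-P,X\rangle=\rho^2=\sum_i q_i^2. \tag{3}$$

Since $P=X^{1/2}(I-Q)X^{1/2}$,

$$P>0\iff q_1<1. \tag{4}$$

### 2.2. Updating formula

Given a step size $\gamma$, both algorithms replace $X$ by the matrix $X_{\mathrm{new}}$ defined by

$$X_{\mathrm{new}}^{-1}=X^{-1}+\gamma X^{-1}(X-P)X^{-1}=X^{-1/2}(I+\gamma Q)X^{-1/2}. \tag{5}$$

Thus $\mathrm{Det}(X^{-1})$ is multiplied by $\mathrm{Det}(I+\gamma Q)$, and for every $F\in\mathcal S$,

$$\mathrm{Tr}(X_{\mathrm{new}}^{-1}F)=\mathrm{Tr}(X^{-1}F)+\gamma\langle X-P,F\rangle. \tag{6}$$

We say that $\gamma$ *achieves the rate* $\kappa>1$ if $I+\gamma Q>0$ and $\mathrm{Det}(I+\gamma Q)\geqslant\kappa$.

The explicit step size of [4] is $\gamma^*:=1/(1+r)$. It preserves positive definiteness, because

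$$1+\gamma^*q_i\geqslant 1-\gamma^*r=\gamma^*>0. \tag{7}$$

Any rate achieved by $\gamma^*$ is also achieved by the line search of [4], which maximizes $\mathrm{Det}(I+\gamma Q)$ subject to $I+\gamma Q>0$.

## 3. The strict feasibility problem

Problem (1) is equivalent to the homogeneous LMI $\mathrm{Diag}(\mathcal Ax+\tau\mathcal B,\tau)>0$ in the variables $(x,\tau)$. The values of a homogeneous LMI form a subspace $E$ of $\mathcal S$, where $m$ is the size of that LMI. The task is therefore to find a positive definite matrix in a given subspace $E$.

### 3.1. The algorithm

**Algorithm 1** (*Projective algorithm for strict feasibility* [4]). Choose $X_0>0$. For $k=0,1,\ldots$:

*Step 1.* Compute the projection $X_k^+$ of $X_k$ onto $E$.

*Step 2.* If $X_k^+>0$, return it and stop.

*Step 3.* Otherwise, obtain $X_{k+1}$ from (5) with $X=X_k$ and $P=X_k^+$, using a step size that achieves a fixed rate $\kappa>1$.

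The algorithm converges for the following reason. If $F\in E$, then $X_k-X_k^+$ is orthogonal to $F$, so (6) shows that $\mathrm{Tr}(X_k^{-1}F)$ never changes. When $F>0$, this keeps $X_k^{-1}$ bounded, and its determinant cannot grow geometrically forever. The main point to prove is that Step 3 can be carried out with a good value of $\kappa$.

### 3.2. Growth rate of the step size $\gamma^*$

By (3), the matrix $\exp(\gamma(Q^2-Q))$ has determinant one. Multiplying $I+\gamma Q$ by it gives, for any projection $P$,

$$\mathrm{Det}(I+\gamma Q)=\prod_{i=1}^m\phi(q_i),\qquad \phi(q):=(1+\gamma q)\,e^{\gamma(q^2-q)}. \tag{8}$$

**Lemma 2.** *If $P$ is not positive definite, then $\gamma^*$ achieves the rate $3/2$.*

**Proof.** Let $\gamma=\gamma^*$. By (4), $r\geqslant q_1\geqslant 1$. For every eigenvalue $q$, (7) and $e^t\geqslant 1+t$ give

$$\phi(q)\geqslant(1+\gamma q)(1-\gamma q+\gamma q^2)=1+\gamma^2q^2(r+q)\geqslant 1,$$

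where the equality uses $1-\gamma=\gamma r$. Hence we may discard any factors of (8). Also $\phi(q_1)\geqslant 1+\gamma q_1$, because $q_1^2\geqslant q_1$.

If $q_1=r$, then $\phi(q_1)\geqslant 1+r/(1+r)\geqslant 3/2$.

Otherwise $q_m=-r$, and $\phi(q_m)=\gamma e^r\geqslant e\gamma r=e(1-\gamma)$ because $e^{r-1}\geqslant r$. As $\gamma\leqslant 1/2$,

$$\phi(q_1)\phi(q_m)\geqslant e(1+\gamma)(1-\gamma)\geqslant 3e/4>3/2. \qquad\square$$

**Remark 3.** No larger constant can replace $3/2$ in Lemma 2, even for strictly feasible problems (see Appendix A). This statement concerns a single step of size $\gamma^*$. It does not assert that the iteration bound below is tight.

### 3.3. Complexity

The next lemma turns growth into an iteration count. It serves for both problems.

**Lemma 4.** *Let $X_k$ be obtained from $X_0>0$ by $k$ updates achieving the rate $\kappa>1$. Suppose that $aX_0\leqslant F\leqslant bX_0$ with $a>0$, and that $\mathrm{Tr}(X_k^{-1}F)\leqslant\mathrm{Tr}(X_0^{-1}F)$. Then $k\log\kappa\leqslant m\log(b/a)$.*

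**Proof.** The eigenvalues of $X_k^{-1}X_0$ are positive, and their product is at least $\kappa^k$. By the arithmetic-geometric mean inequality,

$$am\,\kappa^{k/m}\leqslant a\,\mathrm{Tr}(X_k^{-1}X_0)\leqslant\mathrm{Tr}(X_k^{-1}F)\leqslant\mathrm{Tr}(X_0^{-1}F)\leqslant bm. \qquad\square$$

For $F>0$, let $\mathrm{Cond}_{X_0}(F)$ be the ratio of the largest to the smallest eigenvalue of $X_0^{-1/2}FX_0^{-1/2}$.

**Theorem 5.** *Suppose that $E$ contains a positive definite matrix. From any $X_0>0$, Algorithm 1 with rate $\kappa>1$ stops after $N$ iterations, where*

$$N-1\leqslant\frac{m}{\log\kappa}\ \inf_{F\in E,\ F>0}\log\mathrm{Cond}_{X_0}(F).$$

*With the step size $\gamma^*$ or the line search, this holds for $\kappa=3/2$.*

**Proof.** Fix $F\in E$ with $F>0$, and let $a\leqslant b$ be the extreme eigenvalues of $X_0^{-1/2}FX_0^{-1/2}$. By (6), $\mathrm{Tr}(X_k^{-1}F)$ is constant. Lemma 4 therefore allows at most $m\log(b/a)/\log\kappa$ updates, and every iteration but the last performs one. The final assertion is Lemma 2. $\square$

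Since $3/2>e/2$ and $\log(e/2)=1-\log 2$, this contains Theorem 7 of [4].

## 4. Linear objective minimization

We now turn to problem (2), under the hypotheses of [4].

**Nondegeneracy assumption.** The map $\mathcal A$ is injective.

**Solvability assumption.** Some $x$ satisfies $A(x)>0$, and the minimum $\theta_{\mathrm{opt}}$ of (2) is attained.

We also take $c\neq 0$. This is implicit in [4]: for $c=0$, every feasible point is optimal and Step 2 below cannot be executed.

Let $E\subseteq\mathcal S$ be the space of matrices $Z=\mathrm{Diag}(\mathcal Ax+\tau\mathcal B,\tau)$. As in [4], $m$ is the size of these homogenized matrices. By nondegeneracy,

$$c(Z):=c^{\mathrm T}x,\qquad d(Z):=\tau$$

are well-defined linear forms on $E$. If $Z\in E$ is positive definite, then $d(Z)>0$ and $Z$ represents the strictly feasible point $x/\tau$, with objective value $\Theta(Z):=c(Z)/d(Z)$. Set

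$$E(\theta):=\{Z\in E\mid c(Z)=\theta\, d(Z)\}.$$

Let $X_0\in E$ represent a strictly feasible point, found for instance by Algorithm 1, and let $X_{\mathrm{opt}}\in E$ represent an optimal point. Following [4], we normalize them by $d(X_0)=d(X_{\mathrm{opt}})=1$.

**Algorithm 6** (*Projective algorithm for a linear objective* [4]). For $k=0,1,\ldots$:

*Step 1.* Compute the projection $X_k^+$ of $X_k$ onto $E$. If it is not positive definite, the iteration is *unproductive*: set $P_k:=X_k^+$ and go to Step 3.

*Step 2.* Otherwise the iteration is *productive*. Choose $\theta_k^*\leqslant\Theta(X_k^+)$ so that the projection $P_k$ of $X_k$ onto $E(\theta_k^*)$ satisfies

$$P_k>0\quad\text{and}\quad\|X_k-P_k\|\geqslant 0.99. \tag{9}$$

Record the strictly feasible point represented by $P_k$, whose objective value is $\theta_k^*$.

*Step 3.* Obtain $X_{k+1}$ from (5) with $X=X_k$ and $P=P_k$, using a step size that achieves a fixed rate $\kappa>1$.

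Appendix B verifies that (9) can always be met. The analysis applies to every choice of $\theta_k^*$ allowed in Step 2.

### 4.1. Step size

At every iteration $\rho\geqslant 0.99$. This follows from (9) in the productive case, and from $\rho\geqslant q_1\geqslant 1$ in the unproductive case. In a productive iteration all the $q_i$ may be small, so we now keep every factor of (8).

**Lemma 7.** *If $\rho\geqslant 0.99$, then $\gamma^*$ achieves the rate $\kappa_0:=e^{0.99}/1.99$.*

**Proof.** Let $\gamma=\gamma^*$. For every eigenvalue $q$,

$$\log\phi(q)=q^2\int_0^{\gamma}\Big(1-\frac{t}{1+tq}\Big)\,\mathrm dt\ \geqslant\ q^2\int_0^{1/(1+\rho)}\Big(1-\frac{t}{1-t\rho}\Big)\,\mathrm dt=\frac{q^2}{\rho^2}\big(\rho-\log(1+\rho)\big).$$

Both equalities hold because $\log(1+tq)+t(q^2-q)$ has $t$-derivative $q^2(1-t/(1+tq))$; for the second, replace $q$ by $-\rho$. For the inequality, the first integrand is nonnegative since $1+tq\geqslant 1-\gamma r=\gamma\geqslant t$. As $r\leqslant\rho$, we may shorten the interval and then use $q\geqslant-\rho$.

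Summing over the eigenvalues gives $\log\mathrm{Det}(I+\gamma Q)\geqslant\rho-\log(1+\rho)$, and the right-hand side increases with $\rho$. $\square$

### 4.2. Effect of the choice of $\theta_k^*$

In a productive iteration, $X_k-P_k$ need not be orthogonal to $E$. However, its inner product with a better feasible point has the sign we need.

**Lemma 8.** *At a productive iteration, $\langle X_k-P_k,F\rangle\leqslant 0$ for every positive definite $F\in E$ with $\Theta(F)\leqslant\theta_k^*$.*

**Proof.** If $\theta_k^*=\Theta(X_k^+)$, then $P_k=X_k^+$ and the inner product vanishes. Otherwise the form $c-\theta_k^*d$ is positive at $X_k^+$ and nonpositive at $F$. Hence $F+sX_k^+\in E(\theta_k^*)$ for some $s\geqslant 0$. This matrix is orthogonal to $X_k-P_k$, so

$$\langle X_k-P_k,F\rangle=-s\langle X_k-P_k,X_k^+\rangle=-s\|X_k^+-P_k\|^2\leqslant 0.$$

The second equality uses $X_k-P_k\perp P_k$ and $X_k-X_k^+\perp E$. $\square$

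### 4.3. Convergence and complexity

We can now prove Theorem 13 of [4].

**Theorem 9.** *Let problem (2) satisfy the two assumptions above, with $c\neq 0$. Run Algorithm 6 with step sizes achieving the rate $\kappa_0$, as $\gamma^*$ and the line search do. For every $\varepsilon\in(0,1)$, it records a strictly feasible point with objective value less than $\theta_{\mathrm{opt}}+\varepsilon(\Theta(X_0)-\theta_{\mathrm{opt}})$ in at most*

$$1+m\,\frac{\log(C/\varepsilon)}{0.99-\log 1.99}$$

*iterations, where $C:=\min\{t\mid tX_0\geqslant X_{\mathrm{opt}}\}$.*

**Proof.** Let $F:=(1-\varepsilon)X_{\mathrm{opt}}+\varepsilon X_0$. The last diagonal entries of $X_0$ and $X_{\mathrm{opt}}$ equal one. Hence $C\geqslant 1$ and

$$\varepsilon X_0\leqslant F\leqslant CX_0,\qquad\Theta(F)=\theta_{\mathrm{opt}}+\varepsilon(\Theta(X_0)-\theta_{\mathrm{opt}}).$$

Every step size is positive, because $1<\mathrm{Det}(I+\gamma Q)\leqslant e^{\gamma\rho^2}$ by (3).

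Suppose that the first $k$ iterations record no value less than $\Theta(F)$. By (6), the unproductive ones leave $\mathrm{Tr}(X^{-1}F)$ unchanged. By (6) and Lemma 8, the productive ones do not increase it. Lemma 4 with $a=\varepsilon$ and $b=C$ then gives $k\leqslant m\log(C/\varepsilon)/\log\kappa_0$. $\square$

## 5. Conclusions

Both complexity theorems of [4] have been proved from first principles, for the original algorithms and step sizes. Up to a factor of determinant one, the explicit step multiplies by a matrix $\geqslant I$. For strict feasibility, this reduces the growth estimate to evaluating at most two eigenvalues and improves its constant. For linear objective minimization, the test (9) controls only the sum of squares of the eigenvalues, and we use one integral to reach the original constant.

## Appendix A

**Proof of Remark 3.** For $0<s<1/5$, let $t\in(0,1/2)$ solve $t-t^2=s+s^2$. Take $m=3$, $X=I$ and

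$$Q:=\mathrm{Diag}(1,t,-s),\qquad E:=\{Z\in\mathcal S\mid\mathrm{Tr}(QZ)=0\}.$$

The problem is strictly feasible, since $\mathrm{Diag}(s,s,1+t)\in E$. The choice of $t$ gives $I-Q\in E$, and $Q$ is orthogonal to $E$. Thus the projection of $I$ onto $E$ is the singular matrix $I-Q$, and $Q$ is the scaled residual. Here $r=1$ and $\gamma^*=1/2$, so

$$\mathrm{Det}(I+\gamma^*Q)=\tfrac32\,(1+t/2)(1-s/2).$$

This tends to $3/2$ as $s\to 0$. $\square$

## Appendix B

**Existence of $\theta_k^*$** (the continuity argument of [4]). Consider a productive iteration and put $\theta_k:=\Theta(X_k^+)$. Let $P(\theta)$ be the projection of $X_k$ onto $E(\theta)$, and let $\delta(\theta):=\|X_k-P(\theta)\|$. Since $P(\theta_k)=X_k^+>0$, we may take $\theta_k^*=\theta_k$ if $\delta(\theta_k)\geqslant 0.99$.

Suppose instead that $\delta(\theta_k)<0.99$. The form $c-\theta d$ is nonzero on $E$ for every $\theta$, as is seen by taking $x=c$ and $\tau=0$. It is therefore represented by a nonzero $G(\theta)\in E$ that depends affinely on $\theta$. Hence

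$$P(\theta)=X_k^+-\frac{\langle G(\theta),X_k^+\rangle}{\|G(\theta)\|^2}\,G(\theta)$$

is continuous, and so is $\delta$.

By (3) and (4), $\delta(\theta)<1$ implies $P(\theta)>0$. For $\theta<\theta_{\mathrm{opt}}$, the space $E(\theta)$ contains no positive definite matrix, so $\delta(\theta)\geqslant 1$. Consequently $\delta(\theta)=0.99$ for some $\theta<\theta_k$, and this value satisfies (9). $\square$
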